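# Distributionally Robust Bayesian Optimization without Selecting a Distribution Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In *distributionally robust Bayesian optimization* (DRBO), the user must supply a distribution distance and a margin, and the resulting guarantee is only as good as these choices. We give an algorithm that takes neither as input. When the margin bounds the distribution shift pooled over $T$ iterations, it earns the worst-case value of the best data-processing distance (e.g., any $\phi$-divergence) and margin in hindsight, up to the usual cost of learning the objective plus $\widetilde{\mathcal O}(\sqrt T)$. The added term is optimal, including its logarithmic factors, and the running time is nearly linear in the number of contexts. When the margin must instead hold in every iteration, selection is much harder. The minimax regret over $\phi$-divergences becomes $\Theta(T^{3/5})$, and under the learning with errors assumption, no polynomial-time algorithm achieves $T^{1-a}$ for any $a>0$.

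## 1. Introduction

*Bayesian optimization* (BO) maximizes an unknown function from costly, noisy evaluations. In many applications, the outcome $f(x,c)$ depends on both a chosen *action* $x$ and an uncontrolled *context* $c$. A wind farm, for example, commits to delivering an amount of energy before the wind speed is known. It receives a new probabilistic forecast every hour, and these forecasts are imperfect.

*Distributionally robust BO* (DRBO) (Kirschner et al., 2020; Nguyen et al., 2020) maximizes the worst-case expected value over all distributions within a *margin* $\epsilon$ of the forecast, as measured by a *distribution distance* $d$. The choice of $d$ matters: total variation guards against rare large errors, while a likelihood-ratio bound guards against widespread moderate ones. Tay et al. (2022) used worst-case sensitivity (Gotoh et al., 2020) to associate each distance with a notion of risk, and showed experimentally that a wrong distance is costly. They left open whether the distance can be selected automatically by some secondary criterion.

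This paper takes as its criterion the reward that a distance can validly guarantee. We ask whether a learner that is told neither $d$ nor $\epsilon$ can earn the best such guarantee in hindsight. The candidates form an infinite-dimensional family. Moreover, the true distribution may change in every iteration and is seen through a single sample, so its distance from the forecast cannot be estimated.

The answer depends on whether the margin constrains each iteration or the run as a whole (Table 1). Our contributions are as follows:

- We propose an algorithm that learns a divergence from the observed contexts and needs no convex optimization solver (Sec. 4);
- We prove that, under a pooled margin, it matches every data-processing distance simultaneously, and we give a matching lower bound (Sec. 5);
- We determine the cost of selection under a per-iteration margin and show that it is computationally intractable (Sec. 6); and
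- We extend the algorithm to any finite list of *maximum mean discrepancies* (MMDs) and Wasserstein metrics (Sec. 7).

*Table 1.* Minimax regret due to not knowing the distance and margin. The dependence on the smallest reference probability is given in Theorems 3 to 6.

| Candidate distances | Pooled margin | Per-iteration margin |
|---|---|---|
| All $\phi$-divergences | $\Theta(\sqrt{T\log T})$, attained efficiently | $\Theta(T^{3/5})$, cryptographically hard to attain |
| All data-processing distances | $\Theta(\sqrt{T\log T})$, attained efficiently | $T/(\log T)^{2-o(1)}$ |

## 2. Related Work

Existing DRBO algorithms take the distance as input (Kirschner et al., 2020; Tay et al., 2022; Husain et al., 2023; Micheli et al., 2025). Saday et al. (2023) replace the margin with an aspiration level but keep a fixed distance, and Blanchet et al. (2019) fit a transport cost offline. If the forecast never changes, competing with the best fixed action (Sessa et al., 2019) already meets our pooled benchmark, so our interest is in changing forecasts.

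Opportunistic approachability (Bernstein et al., 2014; Marinov et al., 2026) adapts to an unknown restriction on the adversary, but that restriction does not move with a forecast. Kiyani et al. (2025) and Guo et al. (2026) study maximin decisions for forecasts that are promised to be calibrated in some sense. Our forecasts carry no such promise.

Our algorithm follows the template of defensive forecasting (Vovk et al., 2005) and online multiobjective learning (Lee et al., 2022; Farina & Perdomo, 2026). Threshold tests appear in omniprediction (Okoroafor et al., 2025), and Gopalan et al. (2021) showed offline that calibrated importance weights do not overstate the true weights. To our knowledge, the use of these ideas to compete with all distances, and the rates in Table 1, are new.

## 3. DRBO with an Unknown Distribution Distance

Let $\mathcal X$ and $\mathcal C$ be finite sets with $|\mathcal C|\ge2$, let $\triangle$ be the simplex over $\mathcal C$, and let $T\ge4$. The objective $f:\mathcal X\times\mathcal C\to[0,1]$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel $k\le1$. Write
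$$f_x:=f(x,\cdot),\qquad G(q):=\max_x\langle q,f_x\rangle .$$
The function $G$ is convex, and $|G(q)-G(q')|\le\frac12\|q-q'\|_1$ on $\triangle$.

In iteration $t$, the environment picks a *reference distribution* $p_t$ and a *true distribution* $p_t^*$, both of which may depend on the past. The learner sees $p_t$ and selects $x_t$, possibly at random. It then observes $c_t\sim p_t^*$, drawn independently of this selection, and $f(x_t,c_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Its reward is $F_T:=\sum_tf(x_t,c_t)$. We assume that $p_t(c)\ge\rho$ for a known $\rho>0$, and place no restriction on $p_t^*$.

Let $\mu_t$ and $\sigma_t^2$ be the Gaussian process (GP) posterior mean and variance with unit regularization. Let $K_t$ be the Gram matrix of past queries, and let $\gamma_T$ be the maximum of $\log\det(I+K)$ over Gram matrices $K$ of $T$ queries. For $\delta\in(0,1)$, set $\beta_t:=B+\sigma\sqrt{\log\det(I+K_t)+2\log(2/\delta)}$. Let $u_t$ be $\mu_t+\beta_t\sigma_t$ clipped to $[0,1]$. The usual cost of learning $f$ is
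$$\Gamma_T:=2\left(B+\sigma\sqrt{\gamma_T+2\log(2/\delta)}\right)\sqrt{2T\gamma_T},$$
which is $\widetilde{\mathcal O}(\sqrt T)$ for the squared exponential kernel. If $f$ is known, we take $u_t=f$ and $\Gamma_T=0$.

**Distances.** A *data-processing distance* is a function $d$ of pairs of distributions on arbitrary finite sets such that $d(Aq,Ap)\le d(q,p)$ for every stochastic matrix $A$. We denote this family by $\mathcal D_{\rm DP}$. It contains the family $\mathcal D_\phi$ of *$\phi$-divergences*
$$D_\phi(q,p):=\sum_cp(c)\,\phi\big(q(c)/p(c)\big),$$
where the *generator* $\phi:[0,\infty)\to[0,\infty]$ is closed and convex with $\phi(1)=0$. Examples are total variation, $\chi^2$, Kullback–Leibler, and likelihood-ratio bounds. Rényi divergences also lie in $\mathcal D_{\rm DP}$.

**Per-iteration margin.** The *worst-case expected value* of $g\in[0,1]^{\mathcal C}$ is $V_d(\epsilon,g,p):=\inf\{\langle q,g\rangle:d(q,p)\le\epsilon\}$. Call $(d,\epsilon)$ *valid* if $d(p_t^*,p_t)\le\epsilon$ for all $t$, and define
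$$R^{\rm iter}_T(\mathcal D):=\sup_{\text{valid }(d,\epsilon),\ d\in\mathcal D}\ \sum_t\max_xV_d(\epsilon,f_x,p_t)-F_T. \tag{1}$$
We subtract the reward actually earned because the robust regret of Kirschner et al. (2020) scores actions under one fixed distance. Their algorithm, given a valid pair, earns that pair's guarantee up to $\Gamma_T+\mathcal O(\sqrt{T\log(2/\delta)})$ (Lemma 10 with $M=1$). Anything beyond this is the cost of selection.

**Pooled margin.** Alternatively, the adversary has one budget for the whole run, as in robust control (Hansen & Sargent, 2001). For $Q=(q_t)\in\triangle^T$, let $\bar Q$ be the distribution with mass $q_t(c)/T$ at $(t,c)$. With $P=(p_t)$ and $P^*=(p_t^*)$, define
$$V^{\rm pool}(d):=\inf\Big\{\sum_tG(q_t):d(\bar Q,\bar P)\le d(\bar P^*,\bar P)\Big\},\qquad R_T^{\rm pool}:=\sup_{d\in\mathcal D_{\rm DP}}V^{\rm pool}(d)-F_T. \tag{2}$$
Each distance thus receives the smallest margin that contains the truth. For a $\phi$-divergence, the constraint reads $\sum_tD_\phi(q_t,p_t)\le\sum_tD_\phi(p_t^*,p_t)$. Since the maximum over actions is inside the infimum, $V^{\rm pool}(d)$ is at least the worst-case value of every plan of actions, randomized or not.

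The supremum in (2) has an explicit form. For $\tau\ge0$, let
$$H_\tau(q,p):=\sum_c\big(q(c)-\tau p(c)\big)_+=\max_{h\in[0,1]^{\mathcal C}}\langle q-\tau p,h\rangle, \tag{3}$$
and let $H_\tau(Q):=\sum_tH_\tau(q_t,p_t)$. Write $Q\preceq P^*$ if $H_\tau(Q)\le H_\tau(P^*)$ for all $\tau\ge0$. This is the order of Blackwell (1953): $\bar Q$ is no easier to tell apart from $\bar P$ than the truth is.

**Proposition 1.** *Let $V^*:=\min_{Q\preceq P^*}\sum_tG(q_t)$. Then $\sup_{d\in\mathcal D_{\rm DP}}V^{\rm pool}(d)=V^*$, and a $\phi$-divergence attains the supremum. For every finite generator $\phi$,*
$$V^*\ge\sum_t\Big(\min_{q\in\triangle}\big[G(q)+D_\phi(q,p_t)\big]-D_\phi(p_t^*,p_t)\Big). \tag{4}$$

Appendix A.1 gives the proof.

No distance fixed in advance comes close to $V^*$ on all problems. To see this, take one action and the constant sequences $p=(0.1,0.4,0.5)$, $q=(0.3,0.3,0.4)$ and $q'=(0.16,0.64,0.2)$. If $d$ puts $q$ at most as far from $p$ as $q'$, let the truth be $q'$ and $f=(0,1,1)$. Then $V^{\rm pool}(d)\le0.7T$, while the constraint at $\tau=1.6$ gives $V^*\ge0.84T$. Otherwise, let the truth be $q$ and $f=(0,0,1)$. Then $V^{\rm pool}(d)\le0.2T$, while $\tau=1$ gives $V^*\ge0.3T$.

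## 4. Learning the Distribution Distance with Likelihood-ratio Tests

To earn $V^*$, it suffices to construct beliefs $Q\preceq P^*$ under which the learner does not overestimate its own reward. Although $H_\tau(P^*)$ cannot be estimated, it can be bounded from the side we need. If $h$ is the indicator of $\{c:q(c)>\tau p_t(c)\}$, then (3) gives
$$H_\tau(q,p_t)-H_\tau(p_t^*,p_t)\le\langle q-p_t^*,h\rangle. \tag{5}$$
The right side has the unbiased estimate $\langle q,h\rangle-h(c_t)$. Algo. 1 keeps the running sums of these estimates small for a grid of thresholds, together with one more sum for the reward.

Let $\eta:=T^{-1/2}$ and $\tau_j:=\eta(1+\eta)^{j-1}$ for $j=1,\dots,J$, where $J$ is the least index with $\tau_J\ge1/\rho$. Thus $J=\mathcal O(\sqrt T\log(T/\rho))$. Set $S:=\lceil T\log|\mathcal C|\rceil$, $\kappa:=\sqrt{8\log|\mathcal C|/S}$ and $\kappa':=\sqrt{2\log(J+1)/T}$.

**Algorithm 1** Distance-free DRBO

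Let $a_1$ be uniform on $\{0,\dots,J\}$. For iteration $t=1,\dots,T$:

1. Obtain $p_t$, compute $u_t$, and let $q^1$ be uniform on $\mathcal C$.
2. For $s=1,\dots,S$:
   - choose $x^s\in\operatorname{argmax}_x\langle q^s,u_t(x,\cdot)\rangle$;
   - set $h_0^s:=u_t(x^s,\cdot)$ and $h_j^s(c):=\mathbf 1\{q^s(c)>\tau_jp_t(c)\}$ for $j\ge1$;
   - set $q^{s+1}(c)\propto q^s(c)\exp\big(-\kappa\sum_ja_{t,j}h_j^s(c)\big)$.
3. Select $x_t=x^s$ for a uniformly random $s$. Observe $c_t$ and the noisy outcome, and update the GP.
4. Set $e_{t,j}:=\frac1S\sum_s\big(\langle q^s,h_j^s\rangle-h_j^s(c_t)\big)$ and $a_{t+1,j}\propto a_{t,j}\exp(\kappa'e_{t,j})$.

The weights define a selected distance. Step 2 is mirror descent on a multiple of $\max_x\langle q,u_t(x,\cdot)\rangle+D_{\phi_t}(q,p_t)$, where, up to an affine term,
$$\phi_t(w)=\sum_{j\ge1}\frac{a_{t,j}}{a_{t,0}}(w-\tau_j)_+.$$
Step 4 makes large likelihood ratios more expensive when the contexts that receive them fail to occur. It makes all shifts cheaper when the reward is lower than predicted.

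## 5. Theoretical Analysis

The tests enforce $Q\preceq P^*$ only approximately, and an arbitrary distance may be very sensitive to a small violation. We first show that violations can be repaired at a proportional cost, with an absolute constant.

**Proposition 2.** *Suppose that $H_\tau(Q)\le H_\tau(P^*)+\Delta$ for all $\tau\ge0$. Then some $Q'\preceq P^*$ satisfies $\frac12\sum_t\|q_t-q_t'\|_1\le2\Delta$.*

Appendix A.2 gives the proof. This result lets our main theorem avoid any regularity assumption on the distance and any lower bound on the margin.

**Theorem 3.** *With probability at least $1-\delta$, Algo. 1 satisfies*
$$R_T^{\rm pool}\le\Gamma_T+12\sqrt{T\log\frac{2(J+1)}\delta}=\Gamma_T+\mathcal O\left(\sqrt{T\log\frac{T\log(1/\rho)}\delta}\right).$$
*Apart from GP inference, each iteration takes $\mathcal O(T|\mathcal X||\mathcal C|\log|\mathcal C|+J)$ arithmetic operations, including exponentials, logarithms and rounding.*

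Appendix A.3 gives the proof. The cost of selection does not depend on $|\mathcal X|$, and it depends on the context set only through $\log\log(1/\rho)$. For comparison with the running time, the standard incremental update of the GP posterior on $\mathcal X\times\mathcal C$ already takes order $t|\mathcal X||\mathcal C|$ operations in iteration $t$.

Theorem 3 also covers risk-sensitive values of the kind considered by Tay et al. (2022). For instance, take $\phi(w)=\lambda(w-1)^2/2$ in (4) and complete the square. Up to the regret bound, and for all $\lambda>0$ simultaneously, $F_T$ is at least
$$\sum_t\max_x\Big(\mathbb E_{p_t}[f_x]-\frac{\mathbb V_{p_t}[f_x]}{2\lambda}\Big)-\lambda\sum_t\chi^2(p_t^*,p_t),$$
where $\chi^2$ has generator $(w-1)^2/2$.

The next result shows that both logarithms in Theorem 3 are necessary.

**Theorem 4.** *Let $\rho\le1/32$. There is a known $f$ with $|\mathcal X|=|\mathcal C|=2$ such that every algorithm, on some fixed sequences $P$ and $P^*$, incurs*
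$$\mathbb E\,R_T^{\rm pool}=\Omega\left(\min\left\{T,\sqrt{T\log\big(T\log(1/\rho)\big)}\right\}\right).$$

The proof (Appendix A.4) adapts the blockwise binary search of Ben-David et al. (2009). Theorem 3 with $\delta=1/T$ and Theorem 4 determine the minimax regret for known $f$ up to an absolute constant.

## 6. Selection of Distribution Distance under a Per-iteration Margin

A per-iteration margin forbids the adversary from saving its budget for the iterations in which it hurts most. Exploiting such a restriction without knowing it requires more data.

**Theorem 5.** *The following upper bounds hold with probability at least $1-\delta$, up to an added $\Gamma_T+\mathcal O(\sqrt{T\log(2/\delta)})$. The lower bounds hold in expectation, with $f$ known and $|\mathcal X|=2$.*

*(a) Some algorithm has $R_T^{\rm iter}(\mathcal D_\phi)=\mathcal O(T^{3/5}\log^{2/5}(1/\rho))$. Every algorithm incurs $\Omega(T^{3/5})$ on some instance with $|\mathcal C|=3$ and $\rho=1/10$.*

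*(b) Some algorithm has $R_T^{\rm iter}(\mathcal D_{\rm DP})=\mathcal O(T\log^2(1/\rho)/\log^2T)$. Every algorithm incurs $\Omega(T/\log^2T)$ on some instance with $1/\rho=\mathcal O(\log T)$.*

Appendix A.5 gives the proof. These algorithms aggregate superpolynomially many candidates. We show that superpolynomial time is unavoidable in (a) under the standard *learning with errors* (LWE) assumption. For suitable parameters, it follows from the quantum hardness of worst-case lattice problems (Regev, 2009).

**LWE assumption.** There are a polynomially bounded modulus $m=m(n)\ge12$ and a distribution of integer errors $e$, with $\Pr(|e|>m/8)=n^{-\omega(1)}$, such that the following holds. For uniform $\mathbf s\in\mathbb Z_m^n$, no polynomial-time algorithm can distinguish, with inverse-polynomial advantage, polynomially many samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod m)$ with uniform $\mathbf a$ from uniform samples.

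**Theorem 6.** *Under the LWE assumption, no algorithm running in time $\mathrm{poly}(|\mathcal C|,T)$ guarantees $\mathbb E\,R_T^{\rm iter}(\mathcal D_\phi)\le\mathrm{poly}(|\mathcal C|)\,T^{1-a}$ for a constant $a>0$. This holds even if $f$ is known, $|\mathcal X|=2$ and $\rho=1/(100|\mathcal C|)$.*

The proof (Appendix A.6) stores a secret key in the generator $\phi$, so that the worst-case expected value decrypts the forecast. Decryption by quadratic thresholds is due to Klivans & Sherstov (2009), and the one-sided role of validity is analogous to reliable learning (Kalai et al., 2012).

## 7. MMD and the Wasserstein Metric

These distances use the geometry of $\mathcal C$ and do not satisfy data processing. However, (5) needs only a subgradient, so they can be added as further tests.

Let $d_1,\dots,d_M$ be nonnegative, convex in their first argument, and zero on the diagonal. Suppose that each $d_i(\cdot,p)$ has a subgradient in $[0,1]^{\mathcal C}$, relative to $\triangle$, at every point. This holds for a Wasserstein metric of diameter at most $1$, and for $\mathrm{MMD}/2$ and $\mathrm{MMD}^2/8$ with a kernel bounded by $1$. Extend Algo. 1 by letting $h^s_{J+i}$ be such a subgradient of $d_i(\cdot,p_t)$ at $q^s$, and replace $J$ by $J+M$ in $a_1$ and $\kappa'$.

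**Proposition 7.** *(a) For $\epsilon_0>0$, let $\mathcal Q$ consist of all $Q\preceq P^*$ such that*
$$\sum_td(q_t,p_t)\le\max\Big\{T\epsilon_0,\sum_td(p_t^*,p_t)\Big\}\quad\text{for all }d\in\operatorname{conv}(d_1,\dots,d_M).$$
*With probability at least $1-\delta$, for all $\epsilon_0>0$, the extended algorithm satisfies*
$$F_T\ge\min_{Q\in\mathcal Q}\sum_tG(q_t)-\Gamma_T-12\Big(1+\frac1{\epsilon_0}\Big)\sqrt{T\log\frac{2(J+M+1)}\delta}.$$
*(b) If $\mathcal D$ contains all MMDs, or all Wasserstein pseudometrics, then every algorithm has $\mathbb E\,R_T^{\rm iter}(\mathcal D)\ge T/5$ on some instance with $|\mathcal C|=2T$, even against margin $0$.*

Appendix A.7 gives the proof. By (a), one run competes with the intersection of the uncertainty sets of all four distances of Tay et al. (2022), with margins summed over iterations. Part (b) applies equally to summed margins, since the margin is zero. It shows that a guarantee like Theorem 3 cannot hold for unrestricted kernels or ground metrics.

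## 8. Conclusion

Under a pooled margin, the choice among data-processing distances can be left to an efficient algorithm at an optimal cost of $\widetilde{\mathcal O}(\sqrt T)$. Under a per-iteration margin, the same choice is statistically more expensive and computationally intractable. Our results are theoretical and assume that the context does not react to the current action. We have not tried to optimize $\Gamma_T$. The optimal dependence on $|\mathcal C|$ for unrestricted kernels and ground metrics remains open.

## A. Proofs

Auxiliary lemmas and cited results are collected in Appendix A.8. Each lower bound draws the sequences $P$ and $P^*$ at random before the run, so some fixed realization is at least as bad as the average. When $f$ is known, the noisy outcomes carry no information beyond $(x_t,c_t)$.

### A.1. Proof of Proposition 1

Let $Q\preceq P^*$ attain $V^*$. By Lemma 12(d), some stochastic matrix maps $\bar P^*$ to $\bar Q$ and fixes $\bar P$. Hence $Q$ is feasible in (2) for every $d\in\mathcal D_{\rm DP}$, and $V^{\rm pool}(d)\le V^*$. Feasibility for $d=D_\phi$ gives
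$$V^*\ge\sum_t\big[G(q_t)+D_\phi(q_t,p_t)-D_\phi(p_t^*,p_t)\big],$$
which implies (4).

Lemma 8 with $\Psi(Q)=\sum_tG(q_t)$ gives a generator $\phi$ for which (4) is an equality. Every sequence feasible in (2) for $D_\phi$ has value at least the right side of (4). So $V^{\rm pool}(D_\phi)\ge V^*$. □

### A.2. Proof of Proposition 2

By Lemma 8, there is a piecewise linear generator $\phi$ such that the minimum of $\frac12\sum_t\|q_t-q'_t\|_1$ over $Q'\preceq P^*$ equals
$$\sum_t\min_{q'\in\triangle}\Big[\tfrac12\|q_t-q'\|_1+D_\phi(q',p_t)\Big]-\sum_tD_\phi(p_t^*,p_t). \tag{6}$$
Let $\pi$ be the projection onto the largest interval containing $1$ on which $\phi$ is $1$-Lipschitz, and let
$$\tilde\phi(w):=\phi(\pi(w))+|w-\pi(w)|.$$
This is $\phi$ with its slopes clipped to $[-1,1]$, so it is convex and $\tilde\phi\le\phi$.

Fix $t$ and set $v(c):=p_t(c)\,\pi(q_t(c)/p_t(c))$. Then $D_{\tilde\phi}(q_t,p_t)=D_\phi(v,p_t)+\|q_t-v\|_1$. Lemma 9 gives $q'\in\triangle$ with $\|q'-v\|_1\le\|q_t-v\|_1$ and $D_\phi(q',p_t)\le D_\phi(v,p_t)$. So the $t$-th minimum in (6) is at most $D_{\tilde\phi}(q_t,p_t)$, and (6) is at most
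$$\sum_t\big[D_{\tilde\phi}(q_t,p_t)-D_{\tilde\phi}(p_t^*,p_t)\big].$$
The function $\tilde\phi$ is an affine function plus a finite sum $\sum_\tau\lambda_\tau(w-\tau)_+$, where $\lambda_\tau\ge0$ and $\sum_\tau\lambda_\tau\le2$. The affine part cancels, which leaves $\sum_\tau\lambda_\tau[H_\tau(Q)-H_\tau(P^*)]\le2\Delta$. □

### A.3. Proof of Theorem 3

*All tests are small.* Step 2 runs exponential weights over $\mathcal C$ with losses $\sum_ja_{t,j}h_j^s\in[0,1]^{\mathcal C}$. Lemma 12(b), with $c_t$ as the comparator, gives
$$\sum_ja_{t,j}e_{t,j}\le\sqrt{\log|\mathcal C|/(2S)}\le T^{-1/2}.$$
Step 4 runs exponential weights with gains $e_{t,j}\in[-1,1]$. Hence, for every $j$,
$$\sum_te_{t,j}\le\sqrt T+\sqrt{2T\log(J+1)}. \tag{7}$$

*Concentration.* Let $q_t$ and $h_{t,j}$ be the averages over $s$ of $q^s$ and $h_j^s$ in iteration $t$. For $j\ge1$, the terms $h_{t,j}(c_t)-\langle p_t^*,h_{t,j}\rangle$ are martingale differences. So are the terms $h_{t,0}(c_t)-u_t(x_t,c_t)$, by conditioning also on $c_t$. Each has conditional range at most $1$.

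Let $L:=\log(2(J+1)/\delta)\ge1$. By Lemma 12(a,c), with probability at least $1-\delta$, all $J+1$ sums are at most $\sqrt{TL/2}$ and the conclusions of Lemma 12(a) hold. We work on this event and set
$$\Delta_0:=\sqrt T+\sqrt{2TL}+\sqrt{TL/2}.$$

*Reward.* Since $u_t\ge f$, we have $\langle q^s,h_0^s\rangle\ge G(q^s)$. Convexity of $G$ and (7) for $j=0$ give
$$\sum_tG(q_t)\le\sum_tu_t(x_t,c_t)+\Delta_0\le F_T+\Gamma_T+\Delta_0. \tag{8}$$

*Thresholds.* Convexity of $H_\tau(\cdot,p_t)$, together with (5) and (7), gives $H_{\tau_j}(Q)\le H_{\tau_j}(P^*)+\Delta_0$ for $j\ge1$. We extend this to all $\tau$.

- If $\tau_j\le\tau\le\tau_{j+1}$, then $H_\tau(Q)\le H_{\tau_j}(Q)$. Also, $H_{\tau_j}(p_t^*,p_t)-H_\tau(p_t^*,p_t)\le\eta\tau_j\,p_t\{p_t^*>\tau_jp_t\}\le\eta$.
- If $\tau<\eta$, then $H_\tau(Q)\le T$ and $H_\tau(P^*)\ge(1-\eta)T$.
- If $\tau\ge\tau_J$, then $H_\tau(Q)=0$.

Thus Proposition 2 applies with $\Delta=\Delta_0+\sqrt T$. For the resulting $Q'$, (8) gives
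$$V^*\le\sum_tG(q_t')\le F_T+\Gamma_T+\Delta_1,\qquad\Delta_1:=3\Delta_0+2\sqrt T\le12\sqrt{TL}.$$
Proposition 1 now gives the regret bound.

*Time.* Each $x^s$ takes $\mathcal O(|\mathcal X||\mathcal C|)$ operations. The thresholds with $h_j^s(c)=1$ form an initial segment, whose end is found with a logarithm and rounding. Prefix sums of $a_t$ then give each exponent in Step 2 in constant time. Bucketing the masses $q^s(c)$ and the terms for $c_t$ by this end index, and taking suffix sums, gives all $e_{t,j}$ in $\mathcal O(S|\mathcal C|+J)$ operations. □

### A.4. Proof of Theorem 4

Let $\mathcal X=\mathcal C=\{0,1\}$ and $f(x,c)=\mathbf 1\{x=c\}$, so that $G\ge1/2$. Set
$$\ell:=\tfrac12\log\tfrac1{4\rho},\qquad K:=\min\big\{T,\lfloor\tfrac12\log_2(2\ell\sqrt T)\rfloor\big\},\qquad\theta:=\tfrac18\sqrt{K/T}.$$
Then $K\ge1$ and $K=\Omega(\min\{T,\log(T\log(1/\rho))\})$. Since $2^K\sqrt K\le4^K\le2\ell\sqrt T$, we also have $\ell2^{-K}\ge4\theta$.

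Draw independent uniform signs $\omega_1,\dots,\omega_K$. For $k=1,\dots,K+1$, let
$$z_k:=\sum_{i<k}\omega_i2^{-i},\qquad s_k:=\tfrac14e^{-\ell(1+z_k)}\in[\rho,\tfrac14].$$
Use $K$ consecutive blocks of $\lfloor T/K\rfloor$ iterations, which cover at least $T/2$ iterations. In block $k$, set $p_t(1)=s_k$ and $p_t^*(1)=\frac12+\theta\omega_k$. In the remaining iterations, both distributions are uniform.

*Benchmark.* Apply (4) with $\phi(w)=(w-\tau)_+$ and $\tau=1/(2s_{K+1})\ge2$. In block $k$,
$$D_\phi(q,p_t)=(q(1)-b_k)_+,\qquad b_k:=\tfrac12e^{\ell(z_{K+1}-z_k)}.$$
Note that $\omega_k(z_{K+1}-z_k)\ge2^{-K}$.

- If $\omega_k=1$, then $b_k\ge\frac12e^{4\theta}\ge\frac12+\theta$. So $D_\phi(p_t^*,p_t)=0$, and the summand in (4) is at least $\frac12$.
- If $\omega_k=-1$, then $b_k\le\frac12e^{-4\theta}\le\frac12-\theta$. Since $G(q)\ge1-q(1)$, the summand is at least $(1-b_k)-(\frac12-\theta-b_k)=\frac12+\theta$.

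The expected summand within a block is therefore at least $\frac12+\frac\theta2$. In the remaining iterations, the summand is at least $\frac12$ and the expected reward is $\frac12$.

*Learner.* The value $s_k$ depends only on earlier signs. During block $k$, the only information on $\omega_k$ comes from at most $T/K$ contexts, each with Kullback–Leibler divergence at most $18\theta^2$ between the two cases. By Pinsker's inequality, $\Pr(x_t=1)$ differs between them by at most $\sqrt{9\theta^2T/K}=3/8$. The expected reward is thus at most $\frac12+\frac{3\theta}8$ per iteration. Hence $\mathbb E\,R_T^{\rm pool}\ge T\theta/16=\sqrt{TK}/128$. □

### A.5. Proof of Theorem 5

In both upper bounds, the claim is trivial if the chosen precision $\zeta$ exceeds $1$.

**Upper bound in (a).** We may take every margin to be $1$. For $\epsilon>0$, rescale $\phi$. For $\epsilon=0$, replace its positive values by $\infty$.

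For $k=0,\dots,\lceil\log_2(1/\rho)\rceil$, let
$$E_k(\phi):=\{(w,v)\in[0,2^k]^2:v\ge\phi(w)\}.$$
By Lemma 12(e), the generators split into $\exp(\mathcal O(\log(1/\rho)/\sqrt\zeta))$ classes within which, for every $k$, the sets $E_k$ are at Hausdorff distance at most $\zeta2^k$.

Let $\phi$ and $\phi'$ be in one class, let $p\ge\rho$, and let $D_\phi(q,p)\le1$. The numbers $w_c:=q(c)/p(c)$ and $v_c:=\phi(w_c)$ are at most $1/\rho$. Using the least $k$ with $\max\{w_c,v_c\}\le2^k$, we find $(w_c',v_c')$ within distance $2\zeta(1+w_c+v_c)$ of $(w_c,v_c)$ such that $v_c'\ge\phi'(w_c')$.

Since $\sum_cp(c)(1+w_c+v_c)\le3$, the vector $(p(c)w_c')_c$ is within $6\zeta$ of $q$ in $\ell_1$ and has $D_{\phi'}\le1+6\zeta$. Lemma 9 turns it into $q'\in\triangle$ within $12\zeta$ of $q$. Then $(q'+6\zeta p)/(1+6\zeta)$ has $D_{\phi'}\le1$ and is within $24\zeta$ of $q$. By symmetry, the worst-case expected values under $\phi$ and $\phi'$ differ by at most $12\zeta$.

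Apply Lemma 10 with the worst-case expected value of one representative per class. For a valid $\phi$, the score of its representative is at most $\langle p_t^*,g\rangle+12\zeta$. Up to the added terms in the theorem, the regret is
$$24\zeta T+\mathcal O\Big(\sqrt{T\log(1/\rho)/\sqrt\zeta}\Big).$$
Take $\zeta=(\log(1/\rho)/T)^{2/5}$.

**Lower bound in (a).** Let $f_0\equiv\frac12$, $f_1=(0,\frac12,1)$ and $\epsilon=\frac1{10}$. Set $K:=\lceil T^{1/5}\rceil$, $\zeta:=1/(64K^2)$ and $\psi_0(v):=(7v-v^2)/8$. Draw independent uniform signs $\omega_j$ for $K<j\le2K$, and set $\omega_j=0$ for $j\le K$.

Let $\psi$ linearly interpolate the values $\psi_0(v_j)+\zeta\omega_j$ at $v_j:=j/(2K)$, $j=0,\dots,2K$, and continue it with its last slope. The second differences of $\psi_0$ equal $-4\zeta$, so $\psi$ is concave. Its slopes lie in $[\frac12,1]$. Hence $\phi(w):=\psi^{-1}((w-1)_+)$ is a generator whose slopes above $1$ lie in $[1,2]$.

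Give each $j\in\{K+1,\dots,2K\}$ a block of $\lfloor T/K\rfloor\le K^4$ iterations. In block $j$, set
$$s:=\epsilon/v_j\in[\tfrac1{10},\tfrac15],\qquad z_0:=s\psi_0(v_j)\in[\tfrac3{40},\tfrac1{10}],\qquad z:=s\psi(v_j),$$
$$p_t:=(s,\ 1-2s-2z_0,\ s+2z_0),\qquad p_t^*:=p_t+(z,0,-z).$$
All entries are at least $\frac1{10}$, and $p_t$ does not depend on the signs. We have $D_\phi(p_t^*,p_t)=\epsilon$ and $\langle p_t^*,f_1\rangle=\frac12-s\zeta\omega_j$. In the remaining iterations, both distributions are uniform, which contributes no expected regret.

We claim that $p_t^*$ is the worst case for $f_1$. Let $D_\phi(q,p_t)\le\epsilon$ and $z_i:=(q(i)-p_t(i))_+$ for $i=1,2$. Then $\langle p_t-q,f_1\rangle\le z_1+z_2/2$. The function $\Phi(y):=s\phi(1+y/s)$ is strictly increasing and $2$-Lipschitz on $[0,\infty)$, and
$$\Phi(z_1+z_2/2)\le\Phi(z_1)+z_2\le D_\phi(q,p_t)\le\Phi(z).$$
So $z_1+z_2/2\le z$, which proves the claim.

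The benchmark in block $j$ is therefore the true mean of the better action, and the other action loses $s\zeta\ge\zeta/10$. Each context in the block has Kullback–Leibler divergence at most $20(2s\zeta)^2\le4\zeta^2$ between the two signs, and the other blocks are independent of $\omega_j$. Since $4\zeta^2K^4<\frac12$, Pinsker's inequality shows that the learner errs with probability at least $\frac14$. The expected regret is at least $T\zeta/80=\Omega(T^{3/5})$.

**Upper bound in (b).** Call $r:[0,1]\to[0,1]$ a *curve* if it is concave and nondecreasing with $r(0)=0$ and $r(1)=1$. Define
$$\alpha_r(g,p):=\int_0^1\big(1-r(p\{g\le y\})\big)\,dy,$$
which is nondecreasing in $g$. The function $r_t(v):=\min_{\tau\ge0}[H_\tau(p_t^*,p_t)+\tau v]$ is a curve. By (3), $p_t^*(E)\le r_t(p_t(E))$ for all $E\subseteq\mathcal C$. Thus $\alpha_{r_t}(g,p_t)\le\langle p_t^*,g\rangle$.

Fix iterations $s,t$ and a vector $g$. Sort the contexts by increasing $g$, let $E_i$ consist of the first $i$ of them, and define $q$ by $q(E_i)=r_s(p_t(E_i))$. Then $\langle q,g\rangle=\alpha_{r_s}(g,p_t)$. By concavity, the ratios $q/p_t$ are nonincreasing in this order, so
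$$H_\tau(q,p_t)=\max_{i\ge0}\big[r_s(p_t(E_i))-\tau p_t(E_i)\big]\le H_\tau(p_s^*,p_s).$$
Lemma 12(d) gives $d(q,p_t)\le\epsilon$ for every valid pair with $d\in\mathcal D_{\rm DP}$. Therefore
$$V_d(\epsilon,g,p_t)\le\min_s\alpha_{r_s}(g,p_t)\le\langle p_t^*,g\rangle. \tag{9}$$

On $[2^{-k-1},2^{-k}]$, every curve has slope at most $2^{k+1}$. Rescaling these intervals and applying Lemma 12(e) gives a uniform $\zeta$-net $\mathcal N$ of curves on $[\rho,1]$ with $\log|\mathcal N|\le C_1\log(1/\rho)/\sqrt\zeta$, for an absolute constant $C_1$.

Apply Lemma 10 with the scores $\min_{r\in\mathcal N'}\alpha_r$, one for each nonempty $\mathcal N'\subseteq\mathcal N$. Every event has reference probability $0$ or at least $\rho$, so one score is within $\zeta$ of the middle term of (9). Up to the added terms, the regret is $2\zeta T+\mathcal O(\sqrt{T|\mathcal N|})$. Take $\zeta=(2C_1\log(1/\rho)/\log T)^2$, for which $|\mathcal N|\le\sqrt T$.

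**Lower bound in (b).** Use Lemma 11 with $K=\lceil16\log T\rceil$. By Hoeffding's inequality and a union bound, there are $\xi_1,\dots,\xi_T\in\{\pm1\}^K$ with pairwise inner products at most $K/2$. Draw independent uniform $y_t\in\{\pm\frac14\}$, and set $p_t=p_{\xi_t}$ and $p_t^*=q_{\xi_t,y_t}$. Since $x_t$ is independent of $y_t$, we have $\mathbb E F_T=T/2$.

For each $t$ with $y_t>0$, let $(\phi_t,\epsilon_t)$ be the pair given by Lemma 11 for $A_t(\xi)=\langle\xi_t,\xi\rangle/K-\frac34$. It is valid because $A_t(\xi_t)=y_t$ and $A_t(\xi_s)\le-\frac14\le y_s$ for $s\ne t$.

Let $d:=\max_{t:y_t>0}D_{\phi_t}/\epsilon_t$, with $d=0$ if there is no such $t$. Then $d\in\mathcal D_{\rm DP}$ and $(d,1)$ is valid. It guarantees $\frac12+\frac\nu4$ when $y_t>0$, and $\frac12$ otherwise. The expected regret is at least $\nu T/8=\Omega(T/\log^2T)$. □

### A.6. Proof of Theorem 6

Suppose that such a learner exists. We build a distinguisher from $T$ samples $(\mathbf a_t,b_t)$, representing residues by $0,\dots,m-1$.

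Use Lemma 11 with $K=(n+2)^2$, and let $\lambda:=1/(25Kn^2m^2)$. Draw independent uniform signs $\omega_t$. Set $b_t'=b_t$ if $\omega_t=1$, and $b_t'=b_t+\lfloor m/2\rfloor\bmod m$ otherwise. Define
$$z_t:=(1,\ b_t'/m,\ \mathbf a_t/m),\qquad\xi_t:=z_t\otimes z_t,\qquad p_t:=p_{\xi_t},\qquad p_t^*:=q_{\xi_t,\lambda\omega_t}.$$
All these probabilities are rationals of $\mathcal O(\log n)$ bits, so the learner can be simulated in time $\mathrm{poly}(n,T)$ with negligible sampling error.

The distinguisher picks a uniform $t$ and accepts with probability $(1+\omega_tx_t)/2$. Let $Z:=\frac1T\sum_t\mathbb E[\omega_tx_t]$. The acceptance probability is $(1+Z)/2$, and $\mathbb EF_T=T/2+\nu\lambda TZ$.

*Uniform samples.* Here $(\mathbf a_t,b_t')$ and the past are independent of $\omega_t$, so $Z=0$.

*LWE samples.* For polynomial $T$ and large $n$, all errors satisfy $|e_t|\le m/8$ with probability at least $\frac12$, independently of the signs. Work on this event. For $k\in\{-1,\dots,nm\}$, let $v_k:=(k,1,-\mathbf s)$. Apply Lemma 11 with $\theta=-v_k\otimes v_k/(nm)^2$ and $b=\lambda$. The resulting affine function satisfies
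$$A_k(\xi_t)=\lambda\big(1-25\langle v_k,z_t\rangle^2\big),\qquad\langle v_k,z_t\rangle=k+\frac{b_t'-\langle\mathbf a_t,\mathbf s\rangle}m.$$

We always have $A_k(\xi_t)\le\lambda$. If $\omega_t=-1$, then $|\langle v_k,z_t\rangle|\ge\frac12-\frac18-\frac1{2m}\ge\frac13$, so $A_k(\xi_t)\le-\lambda$. Hence all $nm+2$ pairs are valid.

If $\omega_t=1$, then $\langle v_k,z_t\rangle=e_t/m$ for some $k$ in the range, and for that $k$ we have $A_k(\xi_t)\ge\lambda/2$. Action $0$ guarantees $\frac12$ in every iteration. Averaging over $k$, one valid pair guarantees at least
$$\frac T2+\frac{\nu\lambda\,|\{t:\omega_t=1\}|}{2(nm+2)}.$$
Off the event, the benchmark is still at least $T/2$. Its expectation is thus at least $T/2+\nu\lambda T/(8(nm+2))$, and the assumed regret bound gives
$$Z\ge\frac1{8(nm+2)}-\frac{\mathrm{poly}(K)}{\nu\lambda T^a}.$$
For $T$ a sufficiently large polynomial in $n$, we get $Z\ge1/(16(nm+2))$. This contradicts the LWE assumption. □

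### A.7. Proof of Proposition 7

(a) Repeat Appendix A.3 with $J+M+1$ tests. The subgradient inequality replaces (5) and gives $\sum_td_i(q_t,p_t)\le\sum_td_i(p_t^*,p_t)+\Delta_0$. Each $d_i(\cdot,p)$ is $\frac12$-Lipschitz in $\ell_1$. So the repaired sequence $Q'$ satisfies the same inequality with $\Delta_1$, for every $d$ in the convex hull.

Let $\lambda:=\Delta_1/(T\epsilon_0)$ and $q_t'':=(q_t'+\lambda p_t)/(1+\lambda)$. By convexity, $d(q_t'',p_t)\le d(q_t',p_t)/(1+\lambda)$, so $Q''$ meets every margin. Also $Q''\preceq P^*$, because $Q'\preceq P^*$ and $P\preceq P^*$. Thus $Q''\in\mathcal Q$, and
$$\sum_tG(q_t'')\le\sum_tG(q_t')+\lambda T\le F_T+\Gamma_T+(1+1/\epsilon_0)\Delta_1.$$

(b) Let $\mathcal C=\{1,\dots,T\}\times\{0,1\}$, $f_0\equiv\frac12$ and $f_1(i,b)=b$. Let $p_t$ put mass $0.9$ on $(t,1)$ and spread the rest uniformly over $\mathcal C$. Draw a uniform subset $I\subseteq\{1,\dots,T\}$. For $t\in I$, obtain $p_t^*$ by moving the mass $0.9$ to $(t,0)$. Otherwise, let $p_t^*=p_t$. Every learner has $\mathbb EF_T=T/2$.

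Let $\sim$ identify $(i,0)$ with $(i,1)$ for $i\in I$. Margin $0$ is valid both for the kernel $\mathbf 1\{c\sim c'\}$ and for the ground cost $\mathbf 1\{c\not\sim c'\}$. Each guarantees at least $0.9$ when $t\notin I$ and $0.5$ otherwise, hence $0.7T$ in expectation. □

### A.8. Lemmas

**Lemma 8.** *For every convex piecewise linear $\Psi$ on $\triangle^T$, there is a finite piecewise linear generator $\phi$ such that*
$$\min_{Q\preceq P^*}\Psi(Q)=\min_{Q\in\triangle^T}\Big[\Psi(Q)+\sum_t\big(D_\phi(q_t,p_t)-D_\phi(p_t^*,p_t)\big)\Big].$$

*Proof.* Let $W$ consist of $0$ and all ratios $p_t^*(c)/p_t(c)$. As a function of $\tau$, $H_\tau(P^*)$ is linear between consecutive points of $W$ and vanishes from the largest one onward. The function $H_\tau(Q)$ is convex and nonincreasing in $\tau$. So the constraints at $\tau\in W$ imply all the others.

The left side is therefore a feasible, bounded linear program. Strong duality gives multipliers $\lambda_\tau\ge0$ and the identity with $\phi(w)=\sum_{\tau\in W}\lambda_\tau(w-\tau)_+$. Subtracting a tangent at $1$ makes $\phi$ a generator and leaves the differences unchanged. □

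**Lemma 9.** *For every generator $\phi$ and nonnegative vector $v$, some $q\in\triangle$ satisfies $\|q-v\|_1=|\sum_cv(c)-1|$ and $D_\phi(q,p)\le D_\phi(v,p)$.*

*Proof.* If $v$ has excess mass, remove it by lowering entries with $v(c)>p(c)$ toward $p(c)$. This is possible because $\sum_c(v(c)-p(c))_+\ge\sum_cv(c)-1$. A deficit is handled symmetrically. Moving a ratio toward $1$ cannot increase $\phi$. □

**Lemma 10.** *Let $\alpha_1,\dots,\alpha_M$ be scores $\alpha_i(g,p)$ that are nondecreasing in $g$. There is an algorithm for which the following holds with probability at least $1-\delta$. For every $i$ and $\zeta$ such that $\alpha_i(g,p_t)\le\langle p_t^*,g\rangle+\zeta$ for all $t$ and all $g\in[0,1]^{\mathcal C}$,*
$$F_T\ge\sum_t\max_x\alpha_i(f_x,p_t)-\zeta T-\Gamma_T-3\sqrt{T\log(2(M+1)/\delta)}.$$

*Proof.* Expert $i$ recommends $x_{t,i}\in\operatorname{argmax}_x\alpha_i(u_t(x,\cdot),p_t)$. Following Sessa et al. (2019), sample an expert by exponential weights with the optimistic gains $u_t(x_{t,i},c_t)$. On the event of Lemma 12(a),
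$$\max_x\alpha_i(f_x,p_t)\le\alpha_i(u_t(x_{t,i},\cdot),p_t)\le\langle p_t^*,u_t(x_{t,i},\cdot)\rangle+\zeta.$$
Sum over $t$. Lemma 12(c), with a union bound over the experts and the learner, replaces the inner products by $u_t(x_{t,i},c_t)$. Lemma 12(b) passes to the weighted average over experts, and Lemma 12(c) passes to $u_t(x_t,c_t)$. Each of these three steps costs at most $\sqrt{T\log(2(M+1)/\delta)}$. Lemma 12(a) completes the proof. □

**Lemma 11.** *Let $K\ge1$ and $\nu:=1/(800(K+1)^2)$. There are an objective with actions $\{0,1\}$, $K+2$ contexts and $f_0\equiv\frac12$, and explicit distributions $p_\xi$ and $q_{\xi,y}$ for $\xi\in[-1,1]^K$ and $|y|\le1$, such that*
$$p_\xi\ge\frac1{100K},\qquad\langle q_{\xi,y},f_1\rangle=\tfrac12+\nu y.$$
*Moreover, for every $A(\xi)=\langle\theta,\xi\rangle/K+b$ with $\theta\in[-1,1]^K$ and $|b|\le1$, there are a generator $\phi$ and $\epsilon>0$ such that, for all $\xi$ and $y$,*
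$$V_{D_\phi}(\epsilon,f_1,p_\xi)\ge\tfrac12+\nu A(\xi),\qquad D_\phi(q_{\xi,y},p_\xi)=\epsilon+\nu(A(\xi)-y).$$

*Proof.* Let $h:=1/(K+1)$. For contexts $j=0,\dots,K+1$, set $\ell_j:=jh$, $f_1(j):=1-\ell_j$ and $m_j:=\ell_j+\ell_j^2/2$. For $1\le j\le K$, let
$$p_\xi(j):=\frac{2+\xi_j}{100K},\qquad q_{\xi,y}(j):=(1+\ell_j)p_\xi(j).$$
Let
$$p_\xi(K+1):=\frac1{10}-\frac23\sum_{j=1}^Km_jp_\xi(j),\qquad q_{\xi,y}(K+1):=\frac12-\nu y-\sum_{j=1}^K\ell_jq_{\xi,y}(j),$$
and put the remaining mass on context $0$. Then $p_\xi(K+1)\in[0.07,0.1]$ and $p_\xi(0)\ge0.87$, while $q_{\xi,y}(K+1)$ and $q_{\xi,y}(0)$ lie in $[0.43,0.57]$. By construction, $\sum_{j=0}^{K+1}m_jp_\xi(j)=0.15$ and $\langle q_{\xi,y},f_1\rangle=\frac12+\nu y$.

Set $\theta_0=\theta_{K+1}=0$. Let $\phi$ vanish on $[0,1]$, have slope $1$ on $[2,\infty)$, and linearly interpolate the values
$$\phi(1+\ell_j)=\ell_j^2/2+h^2\theta_j/8.$$
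Its slope between $1+\ell_j$ and $1+\ell_{j+1}$ lies in $[\ell_j+h/4,\ \ell_j+3h/4]$. So $\phi$ is a generator, and $\ell_j$ is a subgradient at $1+\ell_j$. It follows that
$$\phi(w)-\ell_jw\ge-m_j+h^2\theta_j/8\quad\text{for all }w\ge0.$$
Equality holds at $w=1+\ell_j$, on $[0,1]$ if $j=0$, and on $[2,\infty)$ if $j=K+1$.

Take $w=q(j)/p_\xi(j)$ and average under $p_\xi$. With $\epsilon:=0.35+\nu(\frac2K\sum_j\theta_j-b)>0$, every $q\in\triangle$ satisfies
$$\langle q,f_1\rangle+D_\phi(q,p_\xi)\ge0.85+\frac\nu K\sum_{j=1}^K(2+\xi_j)\theta_j=\epsilon+\tfrac12+\nu A(\xi),$$
with equality at $q=q_{\xi,y}$. Both claims follow. □

The proofs above use the following published results.

**Lemma 12.**

*(a)* (Abbasi-Yadkori, 2012; Kirschner et al., 2020, Lemma 1.) *With probability at least $1-\delta/2$, $|\mu_t-f|\le\beta_t\sigma_t$ everywhere and for all $t$. Since $\sum_t\sigma_t^2(x_t,c_t)\le2\sum_t\log(1+\sigma_t^2(x_t,c_t))\le2\gamma_T$, it follows that $u_t\ge f$ and $\sum_tu_t(x_t,c_t)\le F_T+\Gamma_T$.*

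*(b)* (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2.) *For any $n$ loss vectors over $M$ experts with entries in an interval of length $\ell$, exponential weights with a uniform start and rate $\sqrt{8\log M/n}/\ell$ has regret at most $\ell\sqrt{(n/2)\log M}$.*

*(c)* (Hoeffding–Azuma inequality.) *A sum of $T$ martingale differences, each of conditional range at most $1$, exceeds $\sqrt{TL/2}$ with probability at most $e^{-L}$.*

*(d)* (Blackwell, 1953.) *For pairs $(q,p)$ and $(q',p')$ of distributions on finite sets, there is a stochastic matrix $A$ with $Aq'=q$ and $Ap'=p$ if and only if $H_\tau(q,p)\le H_\tau(q',p')$ for all $\tau\ge0$.*

*(e)* (Bronshtein, 1976.) *For $0<\zeta\le1$, each of the following families splits into $\exp(\mathcal O(\zeta^{-1/2}))$ classes of diameter at most $\zeta$: the nonempty compact convex subsets of $[0,1]^2$ in the Hausdorff metric, and the $1$-Lipschitz concave functions $[0,1]\to[0,1]$ in the uniform norm.*
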